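# Limits of a posteriori stopping rules for stochastic approximation with a conservative stability margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stopping rule of Wada and Fujisaki guarantees a mean square error after a number of measurements proportional to $\eta^{-2}$, where $\eta$ is a known lower bound on the stability margin of an unknown equation in $\mathbb R^n$. We ask how much a rule with the same guarantee can save by using the measurements when the true margin $\mu$ is larger. Our answers hold up to absolute constants when the noise term dominates the transient.

If only a bound on the trace of the noise covariance is known and $n/\ln(n+1)\ge\mu/\eta$, nothing can be saved, even on a linear equation with Gaussian noise. If the noise is also known to be symmetric, or if its covariance matrix is known, then $\eta^{-2}$ can be replaced by $\mu^{-2}\min\{n,\mu/\eta\}$. For $n\ge\mu/\eta$, this is the geometric mean of $\eta^{-2}$ and $\mu^{-2}$. We prove a matching lower bound for isotropic Gaussian noise. The rule attains this order from a correct guess of $\mu$, remains valid if the guess is wrong, and loses an iterated logarithm without a guess.

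*Keywords:* Stochastic approximation; Stopping rules; Randomized algorithms; Lower bounds

## 1. Introduction

Stochastic approximation (Robbins & Monro, 1951) locates the zero of a function that can only be evaluated with noise. It underlies many methods of identification, adaptive control and learning, and its accuracy is well understood. Finite-time bounds are surveyed in Chen and Maguluri (2026). Averaging attains the optimal asymptotic covariance without knowledge of the Jacobian (Polyak & Juditsky, 1992), and instance-dependent finite-sample bounds are available (Jiang & Pananjady, 2026). However, a user who does not know the function cannot evaluate such bounds, and still has to decide when to stop.

One line of work takes this decision from the measurements (Blanchet, Glynn, & Yang, 2026; Glynn & Whitt, 1992; Sielken, 1973; Yin, 1990). These rules are justified asymptotically. Pflug (1990) monitors a recursion with constant step size, and Lan, Nemirovski, and Shapiro (2012) validate the objective value in convex programs. Aolaritei, Lévy, Bach, and Jordan (2026) give trajectory-adaptive rules for stochastic gradient descent that are valid in finite time. They assume sub-Gaussian noise and a known strong convexity parameter.

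Wada and Fujisaki (2015) fix the number of recursions in advance. Their rule needs only a bound on the gain, a stability margin $\eta$, and the trace of the noise covariance. For a poorly known function, they recommend a small $\eta$. This is expensive, because the number of recursions grows as $\eta^{-2}$, whereas order $\mu^{-2}$ would suffice if the true margin $\mu$ were known. Verifying a larger margin first is not a remedy, since no positive contraction gap can be soundly certified from finitely many queries (Shehu, 2026).

In this paper, we determine how much of this cost can be removed by rules that choose both the measurement points and the stopping time adaptively. In high dimension there are two answers. With the prior information used by Wada and Fujisaki, the order $\eta^{-2}$ is unavoidable even on the easiest equation. With symmetric noise or a known covariance, the optimal worst-case order is $(\eta\mu)^{-1}$. The key idea of our rule is to destabilize the recursion on purpose and to run its step sizes backward. The iterate then stays near a good candidate solution, but escapes from a bad one.

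The difference between being accurate and certifying accuracy is known from honest confidence sets (Li, 1989) and Lipschitz optimization (Bachoc, Cesari, & Gerchinovitz, 2021). Our lower bounds use two classical devices: a hidden direction (Nemirovski & Yudin, 1983) and rare outliers that conceal a bias (Bahadur & Savage, 1956). To our knowledge, the two rates as functions of $(n,\eta,\mu)$ and the escape test are new.

Section 2 states the results, and Section 3 gives examples. The proofs are in Section 4, and Section 5 concludes.

## 2. A posteriori stopping rules and their limits

Consider the equation $f(x)=0$, where $f:\mathbb R^n\to\mathbb R^n$ is unknown. At any chosen point $x$, we can measure $y=f(x)+\xi$. The first assumption is that of Wada and Fujisaki (2015).

**Assumption 1.** The function $f$ is differentiable and has a zero $x^*$. For known $\zeta>0$ and $\eta\in(0,1]$, and all $x\neq x^*$,

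$$\left\|I-\frac1\zeta\int_0^1\nabla f(x^*+t(x-x^*))\,dt\right\|\le1-\eta .\tag{1}$$

We fix $\zeta$ and write $\mathcal F(\eta)$ for this class. If $\mu\ge\eta$, then $\mathcal F(\mu)\subset\mathcal F(\eta)$. The class $\mathcal F(\mu)$ contains the linear functions $f_{\mu,\theta}(x)=\mu\zeta(x-\theta)$, $\theta\in\mathbb R^n$.

**Assumption 2.** The noise vectors are independent and identically distributed with mean zero. One of the following is known, where $\sigma>0$.

- **(T)** $\operatorname{Tr}\mathsf{Var}[\xi]\le\sigma^2$.
- **(S)** Condition (T) holds, and $\xi$ and $-\xi$ have the same distribution.
- **(C)** $\mathsf{Var}[\xi]\le\Sigma$ for a given matrix $\Sigma$. In this case we put $\sigma^2=\operatorname{Tr}\Sigma$.

A *rule* receives an initial candidate $x_1$. It selects each measurement point using earlier measurements and internal randomization. It stops after an almost surely finite number $N$ of measurements and returns $\hat x$. Given $\alpha\in(0,1]$ and $\beta>0$, the rule is *valid* if

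$$\mathsf E\|\hat x-x^*\|^2\le\alpha\|x_1-x^*\|^2+\beta\tag{2}$$

for every $f\in\mathcal F(\eta)$ and every admissible noise distribution. For $\mu\in[\eta,1]$, define

$$N_\mu=\frac{\sigma^2}{\mu^2\zeta^2\beta},\qquad \nu_\mu=\min\left\{n,\frac\mu\eta\right\},\qquad \tilde\nu_\mu=\min\left\{\frac n{\ln(n+1)},\frac\mu\eta\right\}.$$

The rule of Wada and Fujisaki is valid under (T) and uses about $4N_\eta$ measurements when $\beta$ is small. Notice that $N_\eta=(\mu/\eta)^2N_\mu$. Throughout, $c$ and $C$ denote positive absolute constants.

Our first result is a faster rule.

**Theorem 3.** *Suppose that (S) or (C) is known, and select any guess $\mu_0\in[\eta,1]$. There is a valid rule such that, for every $\mu\in[\eta,\mu_0]$, every $f\in\mathcal F(\mu)$, every admissible noise and every $x_1$,*

$$\mathsf E[N]\le C\,\nu_\mu N_\mu\ln\ln\frac{16\mu_0}{\mu}+C\,\frac{\nu_\mu}{\mu}\ln^3\frac3{\alpha\eta}.\tag{3}$$

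*The rule never uses more than $2\bar k$ measurements, where $\bar k=\lceil\ln(2/\alpha)/(2\eta)\rceil+\lceil2N_\eta\rceil$.*

The function $f$ may be nonlinear and need not be a gradient. Only two moments of the noise are used. The choice $\mu_0=\mu$ removes the iterated logarithm, and the choice $\mu_0=1$ requires no knowledge of $\mu$.

The factor $\nu_\mu$ cannot be reduced, even when the noise distribution is completely known.

**Theorem 4.** *Let $\alpha\le1/4$ and $\xi\sim\mathcal N(0,\sigma^2I/n)$. If a rule satisfies (2) for all $f\in\mathcal F(\eta)$ under this noise, then for every $\mu\in[\eta,1]$,*

$$\sup_\theta\mathsf E_{f_{\mu,\theta}}[N]\ge c\,\nu_\mu N_\mu .$$

If only the trace is known, this factor is essentially squared.

**Theorem 5.** *Let $\alpha\le1/4$, and let a rule be valid under (T). When it is run with $\xi\sim\mathcal N(0,\sigma^2I/(2n))$, we have, for every $\mu\in[\eta,1]$,*

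$$\sup_\theta\mathsf E_{f_{\mu,\theta}}[N]\ge c\,\tilde\nu_\mu^2N_\mu .$$

*If $\tilde\nu_\mu\ge24$, the bound holds at the single point $\theta=x_1$.*

For $n/\ln(n+1)\ge\mu/\eta$, the right-hand side equals $cN_\eta$. Thus no use of the measurements improves the noise term of Wada and Fujisaki by more than a constant. Both lower bounds hold even if (2) is required only for gradients of smooth functions whose Hessians lie between $\eta\zeta I$ and $(2-\eta)\zeta I$.

To summarize, let $N^*(\mu)$ be the infimum over valid rules of the supremum of $\mathsf E[N]$ over $f\in\mathcal F(\mu)$ and admissible noise.

**Corollary 6.** *Let $\alpha\le1/4$ and $N_\mu\ge\mu^{-1}\ln^3(3/(\alpha\eta))$. Under (S), and under (C) with $\Sigma=\sigma^2I/n$,*

$$c\,\nu_\mu N_\mu\le N^*(\mu)\le C\,\nu_\mu N_\mu .$$

*Under (T),*

$$c\,\tilde\nu_\mu^2N_\mu\le N^*(\mu)\le C\,\nu_\mu^2N_\mu .$$

For $n\ge\mu/\eta$, we have $\nu_\mu N_\mu=\sqrt{N_\eta N_\mu}$, which does not depend on the dimension.

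## 3. Examples

### 3.1. Orders of the sample size

Let $\eta=10^{-3}$ and $\mu=1$. The table evaluates the factors that multiply $N_\mu$ in Corollary 6, with absolute constants omitted.

| $n$ | A priori rule | Optimal under (T) | Optimal under (S) |
|---|---|---|---|
| $10$ | $10^6$ | between $17$ and $10^2$ | $10$ |
| $10^3$ | $10^6$ | between $2\times10^4$ and $10^6$ | $10^3$ |
| $\ge10^4$ | $10^6$ | $10^6$ | $10^3$ |

### 3.2. An equation with a hidden solution

Dividing the measurements by $\zeta$, we assume $\zeta=1$ from now on. The following example agrees with $\mu x$ outside a ball that barely contains the origin. Nevertheless, its zero is far from the origin.

**Lemma 7.** *Let $\gamma=\eta/\mu\le1/2$ and $D>0$, and let $u$ be a unit vector. There is a smooth gradient field $g_u\in\mathcal F(\eta)$ whose zero is $Du/3$ and which satisfies*

$$\|g_u(x)-\mu x\|\le\mu\big((1+4\gamma)D-\|x-Du\|\big)_+ .\tag{4}$$

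*Proof.* Define

$$\psi_0(r)=\min\big\{3r/2,\ \max\{r,\ (1-\gamma)(1+3\gamma)D+\gamma r\}\big\}.$$

Its slopes lie in $[\gamma,3/2]$, and $\psi_0(r)=r$ for $r\ge(1+3\gamma)D$. Since $(1-\gamma)(1+3\gamma)>1$, it equals $3r/2$ on a neighborhood of $[0,2D/3]$.

Convolve $\psi_0$ with a sufficiently narrow even mollifier. The result $\psi$ is smooth and satisfies $\gamma\le\psi'\le3/2$ and $\psi(r)\ge r$ for $r\ge0$. It equals $3r/2$ on $[0,2D/3]$, and it equals $r$ for $r\ge r_1:=(1+4\gamma)D$. Put

$$g_u(x)=\mu\left[Du+\psi(r)\frac{x-Du}{r}\right],\qquad r=\|x-Du\|.$$

This is a smooth gradient field that vanishes at $Du/3$. The eigenvalues of its symmetric Jacobian are $\mu\psi'(r)$ and $\mu\psi(r)/r$. They lie in $[\eta,3/2]\subset[\eta,2-\eta]$, so (1) holds. Finally, $\|g_u(x)-\mu x\|=\mu(\psi(r)-r)$, and $\psi(r)\le r_1$ for $r\le r_1$. ∎

## 4. Proofs

By (1), every $f\in\mathcal F(\eta)$ satisfies $\|x-x^*-f(x)\|\le(1-\eta)\|x-x^*\|$. Taking convex combinations gives

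$$\|x-x^*-hf(x)\|\le(1-\eta h)\|x-x^*\|,\qquad0\le h\le1.\tag{5}$$

### 4.1. Generating a candidate

Let $\mathrm{RM}(\mu,\alpha',\beta')$ denote $k_1+k_2$ steps of $x_{k+1}=x_k-a_ky_k$ from $x_1$, where

$$k_1=\left\lceil\frac{\ln(1/\alpha')}{2\mu}\right\rceil,\qquad k_2=\left\lceil\frac{\sigma^2}{\mu^2\beta'}\right\rceil,\qquad a_k=\frac1{1+\mu(k-k_1)_+}.$$

The following estimate is standard; compare Dvoretzky (1956).

**Lemma 8.** *The output $\bar x$ satisfies $\mathsf E\|\bar x-x^*\|^2\le\alpha'\|x_1-x^*\|^2+\beta'$ if $f\in\mathcal F(\mu)$. It satisfies $\mathsf E\|\bar x-x^*\|^2\le\|x_1-x^*\|^2+\sigma^2/\eta$ if $f\in\mathcal F(\eta)$.*

*Proof.* Put $V_k=\mathsf E\|x_k-x^*\|^2$. If $f\in\mathcal F(\mu)$, then (5) gives $V_{k+1}\le(1-\mu a_k)^2V_k+a_k^2\sigma^2$. Hence $V_{k_1+1}\le\alpha'V_1+\sigma^2/\mu$, and for $j\ge1$,

$$(1+\mu j)^2V_{k_1+j+1}\le(1+\mu(j-1))^2V_{k_1+j}+\sigma^2.$$

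Summation gives $V_{k_1+k_2+1}\le\alpha'V_1+\sigma^2/(\mu^2k_2)$. The second claim follows from $V_{k+1}\le(1-\eta a_k)V_k+\eta a_k(\sigma^2/\eta)$. ∎

### 4.2. The escape test

The procedure $\mathrm{Test}(\bar x,R,\mu)$ takes a candidate $\bar x$, a tolerance $R>0$, and a guess $\mu\in[\eta,1]$. With $\nu=\nu_\mu$ and $K=10^9$, set

$$\rho=\frac R{K\sqrt\nu},\qquad S=\left\lceil\frac8\mu\right\rceil,\qquad T=\left\lceil\max\left\{\frac{\sigma^2}{\mu^2\rho^2},K\nu S\right\}\right\rceil .$$

Draw $w_T\sim\mathcal N(0,G)$, where

$$G=10^6\left(\frac{\rho^2}nI+\frac{\Sigma}{\mu^2T}\right)$$

and the second term is omitted under (S). In both cases, $\mathsf E\|w_T\|^2\le2\cdot10^6\rho^2$.

For $j=T,T-1,\dots,S+1$, measure $y_j=f(\bar x+w_j)+\xi_j$ and update

$$w_{j-1}=w_j-h_j\left(y_j-\frac\mu2w_j\right),\qquad h_j=\frac4{\mu j}\le\frac12 .\tag{6}$$

The term $\mu w_j/2$ repels the iterate from $\bar x$, and the step size increases with time. The test *passes* if

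$$Q:=\sum_{j=S+1}^Tj\|w_j\|^2+ST\|w_S\|^2\le KT^2\rho^2 .$$

**Lemma 9.** *Suppose that (S) or (C) holds.*

(a) *If $f\in\mathcal F(\mu)$ and $\|\bar x-x^*\|\le\rho$, the test passes with probability at least $0.9$.*

(b) *If $f\in\mathcal F(\eta)$ and $\|\bar x-x^*\|\ge R$, the test passes with probability at most $0.6$.*

*Proof.* Write $z=x^*-\bar x$, $d=\|z\|$, $e_j=w_j-z$ and $f_j=f(\bar x+w_j)$.

(a) By (5) with margin $\mu$,

$$\|e_j-h_jf_j+\mu h_jw_j/2\|\le(1-\mu h_j/2)\|e_j\|+(\mu h_j/2)\,d.$$

By convexity of the square,

$$\mathsf E\|e_{j-1}\|^2\le\left(1-\frac{\mu h_j}2\right)\mathsf E\|e_j\|^2+\frac{\mu h_j}2\left(d^2+\frac{8\sigma^2}{\mu^2j}\right).$$

Downward induction gives $\mathsf E\|e_j\|^2\le(2\cdot10^6+1)\rho^2+8\rho^2T/j$. Thus $\mathsf E\|w_j\|^2\le5\cdot10^6\rho^2T/j$, and $\mathsf E[Q]\le10^7T^2\rho^2$. Markov's inequality proves (a).

(b) We follow the progress toward the solution,

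$$X_j=d^2-\|e_j\|^2=2\langle w_j,z\rangle-\|w_j\|^2 .$$

*Step 1: the progress is amplified.* We omit the index $j$. Since $e-hf=(1-h)e+h(e-f)$ and $\|e-f\|^2\le(1-\eta)\|e\|^2$,

$$\|e-hf\|^2\le(1-\eta h)\|e\|^2-h(1-h)\|f\|^2 .$$

Put $v=\mu w/2-\xi$, so that $e_{j-1}=e-hf+hv$. The inequality

$$-2h^2\langle f,v\rangle\le h(1-h)\|f\|^2+\frac{h^3}{1-h}\|v\|^2$$

and $h\le1/2$ give

$$\|e_{j-1}\|^2\le(1-\eta h)\|e\|^2+2h\langle e,v\rangle+2h^2\|v\|^2 .$$

Now substitute

$$2\langle e,w\rangle=\|w\|^2-X,\qquad 2h^2\|v\|^2\le\frac{\mu h}2\|w\|^2+4h^2\|\xi\|^2,\qquad \eta\|e\|^2\ge\frac{\eta d^2}2-\mu\|w\|^2.$$

This yields

$$X_{j-1}\ge\left(1+\frac2j\right)X_j+h_j\left[\frac{\eta d^2}2-2\mu\|w_j\|^2-4h_j\|\xi_j\|^2+2\langle\xi_j,w_j-z\rangle\right].$$

Let $P_j=(j+1)(j+2)$. Multiply by $P_{j-1}$ and sum over $j=S+1,\dots,T$. Since $\sum_j2(j+1)=P_T-P_S\ge P_T/2$, we obtain

$$\frac{P_S}{P_T}X_S\ge2\langle w_T,z\rangle-Y_3+\frac{\eta d^2}{2\mu}-\|w_T\|^2-\frac{16Q}{T^2}-Y_1+Y_2,\tag{7}$$

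where

$$Y_1=\frac{64}{\mu^2P_T}\sum_j\frac{j+1}j\|\xi_j\|^2,\quad Y_2=\frac8{\mu P_T}\sum_j(j+1)\langle\xi_j,w_j\rangle,\quad Y_3=\frac8{\mu P_T}\sum_j(j+1)\langle\xi_j,z\rangle .$$

*Step 2: the second-order terms are small.* We have $\mathsf E[Y_1]\le128\rho^2$.

Let $Y_2'$ be $Y_2$ with its $j$th term multiplied by the indicator of the event $\sum_{i=j}^Ti\|w_i\|^2\le KT^2\rho^2$. This event is determined before $\xi_j$ is drawn, and $Y_2'=Y_2$ whenever the test passes. Orthogonality of martingale differences and $(j+1)^2\le4Tj$ give

$$\mathsf E[Y_2'^2]\le\frac{64\sigma^2}{\mu^2T^4}\cdot4T\cdot KT^2\rho^2\le256K\rho^4 .$$

By Markov's inequality, with probability at least $0.99$,

$$\max\{\|w_T\|^2,\ Y_1,\ |Y_2'|\}\le K\rho^2 .\tag{8}$$

*Step 3: the initial displacement is often favorable.* Put $s^2=z^{\mathrm T}Gz$. We claim that, with probability at least $0.45$,

$$2\langle w_T,z\rangle-Y_3\ge s/10\ge100\rho d/\sqrt n .\tag{9}$$

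Under (C), we have $\mathsf E[Y_3^2]\le64z^{\mathrm T}\Sigma z/(\mu^2T)\le64\cdot10^{-6}s^2$. Hence $|Y_3|\le s/10$ with probability at least $0.99$. Also, $\langle w_T,z\rangle\ge s/10$ with probability at least $0.46$, and the claim follows.

Under (S), the variable $Y_3$ is symmetric and independent of $w_T$. The left-hand side of (9) is therefore symmetric and has a density bounded by $0.2/s$. Thus (9) has probability at least $0.48$.

*Step 4: conclusion.* Suppose that (8) and (9) hold and that the test passes. Recall that $d\ge K\rho\sqrt\nu$. Treating the cases $\nu=n$ and $\nu=\mu/\eta$ separately, we see that

$$\frac{100\rho d}{\sqrt n}+\frac{\eta d^2}{2\mu}\ge\frac{100\rho d}{\sqrt\nu}.$$

The right-hand side of (7) is then at least $100\rho d/\sqrt\nu-19K\rho^2\ge81\rho d/\sqrt\nu$.

On the other hand, $X_S\le2d\|w_S\|\le2d\rho\sqrt{KT/S}$ and $P_S/P_T\le2S^2/T^2$. The left-hand side of (7) is therefore at most

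$$4\sqrt K(S/T)^{3/2}\rho d\le4\rho d/\sqrt\nu.$$

This is a contradiction, so the test fails with probability at least $0.44$. ∎

### 4.3. Proof of Theorem 3

**The rule.** Put $\tilde\alpha=\min\{\alpha,\eta\beta/\sigma^2\}$ and $J=\lceil\log_4(1/\tilde\alpha)\rceil$. For $q=0,1,\dots$, let

$$\mu_q=\max\{2^{-q}\mu_0,\eta\},\qquad p_q=\frac1{8(q+1)(q+2)},\qquad\delta_q=\frac1{1024K^2\nu_{\mu_q}}.$$

Round $q$ consists of the following steps, all with fresh measurements.

1. Compute $\bar x$ by $\mathrm{RM}(\mu_q,\delta_q\tilde\alpha,\delta_q\beta)$, starting from $x_1$. Set $R^2=(\tilde\alpha\|\bar x-x_1\|^2+\beta)/16$.
2. For each level $i=0,\dots,J$, run $\mathrm{Test}(\bar x,2^iR,\mu_q)$ independently $m_i=\lceil25\ln(4^{i+1}/p_q)\rceil$ times.
3. Accept $\bar x$ if at least three quarters of the tests pass at every level.

The rule returns the first accepted candidate. If $\bar k$ measurements are used without acceptance, it abandons the rounds and returns the output of $\mathrm{RM}(\eta,\alpha/2,\beta/2)$. Hence $N\le2\min\{N',\bar k\}$, where $N'$ is the number of measurements until acceptance without this cutoff.

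By Hoeffding's inequality, in either situation of Lemma 9, level $i$ gives the wrong verdict with probability at most

$$e^{-2(0.15)^2m_i}\le p_q4^{-i-1}.\tag{10}$$

**Validity.** Let $f\in\mathcal F(\eta)$, $d_1=\|x_1-x^*\|$ and $\varepsilon^2=\alpha d_1^2+\beta$. In round $q$, write $d=\|\bar x-x^*\|$. Then

$$16R^2\le2\tilde\alpha d^2+2\alpha d_1^2+\beta .\tag{11}$$

Lemma 8 gives $\tilde\alpha\mathsf E[d^2]\le\varepsilon^2$, and so $\mathsf E[R^2]\le\varepsilon^2/4$.

If $d<R$, then (11) implies $d^2\le\varepsilon^2/7$.

If $d\ge R$, apply (10) at the largest level $i\le J$ with $2^iR\le d$. Either $d^2\le4^{i+1}R^2$, or $i=J$ and $4^{-i}\le\tilde\alpha$. In both cases,

$$d^2\,\mathsf P(\text{accept}\mid\bar x)\le p_q(R^2+\tilde\alpha d^2).$$

The fallback recursion contributes at most $\varepsilon^2/2$. Since $\sum_qp_q=1/8$,

$$\mathsf E\|\hat x-x^*\|^2\le\frac{\varepsilon^2}7+\frac18\cdot\frac54\varepsilon^2+\frac{\varepsilon^2}2<\varepsilon^2 .$$

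**Probability of acceptance.** Suppose that $f\in\mathcal F(\mu_q)$. By Lemma 8 and Markov's inequality, with probability at least $15/16$,

$$d^2\le16\delta_q(\tilde\alpha d_1^2+\beta)\le16\delta_q(32R^2+2d^2).$$

This implies $d^2\le1024\delta_qR^2=R^2/(K^2\nu_{\mu_q})$, so Lemma 9(a) applies at every level. By (10), the round accepts with probability at least $15/16-p_q/3\ge7/8$, independently of earlier rounds.

**Number of measurements.** Put $\ell=\ln(3/(\tilde\alpha\eta))$. Since $R^2\ge\beta/16$, a test at level $i$ uses at most $C(4^{-i}\nu_{\mu_q}N_{\mu_q}+\nu_{\mu_q}/\mu_q)$ measurements. Also, $J\le C\ell$ and $m_i\le C(i+\ln(q+2))$. Round $q$, including its first step, therefore uses at most

$$L_q=C\nu_{\mu_q}N_{\mu_q}\ln(q+2)+C\frac{\nu_{\mu_q}}{\mu_q}\,\ell\,(\ell+\ln(q+2))$$

measurements.

Let $f\in\mathcal F(\mu)$ and $q^*=\lceil\log_2(\mu_0/\mu)\rceil\le C\ell$. All rounds $q\ge q^*$ have $\mu_q\le\mu$, so

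$$\mathsf E[N']\le\sum_{q<q^*}L_q+\sum_{j\ge0}8^{-j}L_{q^*+j}.$$

For $q<q^*$, we have $\nu_{\mu_q}N_{\mu_q}\le(\mu/\mu_q)\nu_\mu N_\mu$ and $\nu_{\mu_q}/\mu_q\le\nu_\mu/\mu$. For $q=q^*+j$, the quantities $\nu_{\mu_q}N_{\mu_q}$ and $\nu_{\mu_q}/\mu_q$ are at most $4^{j+1}$ times their values at $\mu$. Hence

$$\mathsf E[N']\le C\nu_\mu N_\mu\ln(q^*+2)+C\frac{\nu_\mu}\mu\ell^3 .$$

Finally, $\ell\le2\ln(3/(\alpha\eta))+\ln(1+\sigma^2/\beta)$ and $\mu^{-1}\ln^3(1+\sigma^2/\beta)\le CN_\mu$. This proves (3). ∎

### 4.4. Proof of Theorem 4

In both lower bounds, we take $x_1=0$, $\gamma=\eta/\mu$ and $D^2=2880\beta$. If the rule stops early, we continue it with dummy measurements at the origin.

We use the following standard facts. If $u$ is uniform on the unit sphere and $\phi$ is its inner product with a fixed unit vector, then

$$\mathsf E[\phi^4]\le3/n^2,\qquad\mathsf P(|\phi|>t)\le2e^{-nt^2/2}.\tag{12}$$

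Pinsker's inequality bounds the total variation distance by $\sqrt{\mathrm{KL}/2}$, where $\mathrm{KL}$ is the Kullback–Leibler divergence.

**The classical bound.** Draw $\theta\sim\mathcal N(0,4\beta I/n)$ and run the rule on $f_{\mu,\theta}$. Call the resulting law $\mathsf P_0$. After $t$ measurements, wherever they are taken, the posterior of $\theta$ is Gaussian with covariance $v_tI/n$, where

$$v_t=\left(\frac1{4\beta}+\frac{t\mu^2}{\sigma^2}\right)^{-1}.$$

By (2), we have $2\beta\ge\mathsf E_0\|\hat x-\theta\|^2\ge\mathsf E_0[v_N]$. Jensen's inequality then gives

$$\mathsf E_0[N]\ge N_\mu/4 .\tag{13}$$

This proves the theorem when $\nu:=\nu_\mu<10^5$. We now assume $\nu\ge10^5$, so that $\gamma\le10^{-5}$.

**Two distinguishable laws.** Draw $u$ uniformly from the unit sphere, independently of everything else. Let $\mathsf P_1$ be the law under $f(x)=g_u(x-\theta)$, whose zero is $\theta+Du/3$. Put $N_0=\nu\sigma^2/(128\mu^2D^2)$, and suppose that $\mathsf E_0[N]\le N_0/10$. Consider the event

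$$A=\{N\le N_0,\ \|\hat x-\theta\|\le D/12\}.$$

Markov's inequality gives $\mathsf P_0(A)\ge1-0.1-288\beta/D^2=0.8$.

Under $\mathsf P_1$, the mean square error is at most $D^2/36+2\beta$ by (2). On $A$, the error is at least $D/4$. Hence $\mathsf P_1(A)\le0.46$.

**The divergence is too small.** Let $x$ be the point of measurement number $t+1\le N_0$. Put $b=x-\theta$, and let $\phi$ be the cosine of the angle between $b$ and $u$. Apply (4) and the inequality $r_1-r\le(r_1^2-r^2)/D$ for $0\le r\le r_1=(1+4\gamma)D$. This gives

$$\|g_u(b)-\mu b\|\le\mu\left(16\gamma D+2\phi\|b\|-\frac{\|b\|^2}D\right)_+\le\mu D\left(16\gamma\,\mathbf 1\{\|b\|^2\le32\gamma D^2\}+2\phi^2\right).$$

For the second inequality, split $\|b\|^2/D$ into two halves and use $2\phi\|b\|-\|b\|^2/(2D)\le2D\phi^2$.

Both $1/(4\beta)$ and $t\mu^2/\sigma^2$ are at most $1/(128\gamma D^2)$. Hence $v_t\ge64\gamma D^2$.

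Given the past, under $\mathsf P_0$, the variable $n\|b\|^2/v_t$ is noncentral chi-square. It has mean $n+\lambda$ and variance $2n+4\lambda$ for some $\lambda\ge0$. Chebyshev's inequality gives

$$\mathsf P_0(\|b\|^2\le32\gamma D^2)\le\frac{2n+4\lambda}{(n/2+\lambda)^2}\le\frac8n .$$

Under $\mathsf P_0$, the direction $u$ is independent of $b$. Therefore, by (12),

$$\mathsf E_0\|g_u(b)-\mu b\|^2\le\mu^2D^2\left(\frac{4096\gamma^2}n+\frac{24}{n^2}\right).$$

Consider the joint law of $\theta$, $u$, the internal randomization, and the first $\lfloor N_0\rfloor$ measurements. These variables determine $A$. The chain rule for Gaussian measurements gives

$$\mathrm{KL}(\mathsf P_0\|\mathsf P_1)\le\frac{N_0\mu^2D^2}{\sigma^2}\left(2048\gamma^2+\frac{12}n\right)\le\frac{13N_0\mu^2D^2}{\nu\sigma^2}=\frac{13}{128}.$$

By Pinsker's inequality, $\mathsf P_0(A)-\mathsf P_1(A)\le0.23$, which is a contradiction. Thus $\mathsf E_0[N]>N_0/10=c\nu N_\mu$. ∎

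### 4.5. Proofs of Theorem 5 and Corollary 6

If $\tilde\nu:=\tilde\nu_\mu<24$, Theorem 5 follows from (13) with $\sigma^2/2$ in place of $\sigma^2$. Otherwise, put $\kappa=24/\tilde\nu$. Then

$$8\gamma\le\kappa\le1,\qquad\kappa\ge24\ln(n+1)/n\ge16/n .$$

**The alternative.** Let $\mathsf P_0$ be the law under $f(x)=\mu x$ and $\xi\sim\mathcal N(0,\sigma^2I/(2n))$. Draw an independent uniform unit vector $u$.

Let $\mathsf P_1$ be the law under $f(x)=g_u(x-\kappa Du)$ and the noise $\xi+Bau$. Here $a=\mu\kappa D$, and the variables $B$ are independent copies of

$$B=\begin{cases}1&\text{with probability }1-p,\\-(1-p)/p&\text{with probability }p,\end{cases}\qquad p=\frac{a^2}{a^2+\sigma^2/2}.$$

For each $u$, this noise is independent and identically distributed. Its mean is zero and the trace of its covariance is $\sigma^2$, so (2) applies. The zero of $f$ is $z=(\kappa+1/3)Du$.

Put $N_0=\sigma^2/(10a^2)$, and suppose that $\mathsf E_0[N]\le N_0/10$. For $A=\{N\le N_0,\ \|\hat x\|\le D/12\}$, Markov's inequality gives

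$$\mathsf P_0(A)\ge1-0.1-\frac{144\beta}{D^2}=0.85,\qquad\mathsf P_1(A)\le\frac{\|z\|^2/4+\beta}{(3\|z\|/4)^2}\le0.45 .\tag{14}$$

**Removing the outliers.** Let $\tilde{\mathsf P}$ be obtained from $\mathsf P_1$ by setting every $B$ equal to one. A coupling gives

$$|\mathsf P_1(A)-\tilde{\mathsf P}(A)|\le N_0p\le0.2.$$

Under $\tilde{\mathsf P}$, a measurement at $x$ equals $\mu x+\Delta(x)+\xi$, where

$$\Delta(x)=g_u(x-\kappa Du)-\mu(x-\kappa Du).$$

Let $\phi$ be the cosine of the angle between $x$ and $u$, where any fixed direction is used if $x=0$. The distance from $(1+\kappa)Du$ to the line through $0$ and $x$ is at least $(1+\kappa)D(1-\phi^2)$. Hence (4) gives

$$\|\Delta(x)\|\le\mu D(2\phi^2-\kappa/2)_+\le2\mu D\,\mathbf 1\{\phi^2>\kappa/4\}.$$

Under $\mathsf P_0$, the measurement points are independent of $u$. By (12), each of them satisfies $\mathsf E_0\|\Delta(x)\|^2\le8\mu^2D^2(n+1)^{-3}$.

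For the joint law of $u$, the internal randomization, and the first $\lfloor N_0\rfloor$ measurements, we obtain

$$\mathrm{KL}(\mathsf P_0\|\tilde{\mathsf P})\le\frac{8N_0\mu^2D^2}{\sigma^2n^2}\le\frac{N_0a^2}{32\sigma^2}=\frac1{320}.$$

Therefore $\mathsf P_0(A)-\mathsf P_1(A)\le0.2+0.04$, which contradicts (14). Thus $\mathsf E_0[N]>N_0/10=c\tilde\nu^2N_\mu$, and Theorem 5 is proved. ∎

The lower bounds in Corollary 6 are Theorems 4 and 5. Under (S) and (C), the upper bound is Theorem 3 with $\mu_0=\mu$.

Under (T), we have $\mathsf{Var}[\xi]\le\sigma^2I$. If $n\le\mu/\eta$, Theorem 3 with $\Sigma=\sigma^2I$ and $\mu_0=\mu$ gives $Cn^2N_\mu$. If $n>\mu/\eta$, the recursion $\mathrm{RM}(\eta,\alpha,\beta)$ is valid and uses at most $CN_\eta=C\nu_\mu^2N_\mu$ measurements. ∎

## 5. Concluding remarks

We have determined the value of a posteriori information for stopping stochastic approximation with a conservative margin, in the regime where the noise term dominates. In high dimension and with only a trace bound, the a priori rule of Wada and Fujisaki has the optimal order even on the easiest equation. Symmetry of the noise, or knowledge of its covariance, reduces the cost to the geometric mean of the a priori cost and the cost with a known true margin. For isotropic Gaussian noise, no further reduction is possible.

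Our constants are very large, so Theorem 3 establishes an order of growth and is not a tuned practical method. Three questions remain open:

- Under (T), the bounds differ by a factor of up to $C\ln^2(n+1)$ when $n/\ln(n+1)<\mu/\eta$.
- Under (C), we have proved optimality only for isotropic $\Sigma$.
- We have not shown that the iterated logarithm is necessary when $\mu$ is not guessed.

## References

Aolaritei, L., Lévy, L., Bach, F., & Jordan, M. I. (2026). Beyond optimal rates in stochastic optimization: Trajectory-adaptive stopping rules. arXiv:2608.25551.

Bachoc, F., Cesari, T., & Gerchinovitz, S. (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *Advances in Neural Information Processing Systems*, 34.

Bahadur, R. R., & Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27, 1115–1122.

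Blanchet, J., Glynn, P., & Yang, W. (2026). Extending subsampling to sequential stopping. arXiv:2609.00717.

Chen, Z., & Maguluri, S. T. (2026). Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov framework. arXiv:2605.31309.

Dvoretzky, A. (1956). On stochastic approximation. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 1, 39–55.

Glynn, P. W., & Whitt, W. (1992). The asymptotic validity of sequential stopping rules for stochastic simulations. *Annals of Applied Probability*, 2, 180–198.

Jiang, L., & Pananjady, A. (2026). Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657.

Lan, G., Nemirovski, A., & Shapiro, A. (2012). Validation analysis of mirror descent stochastic approximation method. *Mathematical Programming*, 134, 425–458.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Annals of Statistics*, 17, 1001–1008.

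Nemirovski, A. S., & Yudin, D. B. (1983). *Problem complexity and method efficiency in optimization*. Wiley.

Pflug, G. C. (1990). Non-asymptotic confidence bounds for stochastic approximation algorithms with constant step size. *Monatshefte für Mathematik*, 110, 297–314.

Polyak, B. T., & Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 838–855.

Robbins, H., & Monro, S. (1951). A stochastic approximation method. *Annals of Mathematical Statistics*, 22, 400–407.

Shehu, Y. (2026). Adaptivity, anchoring, and the exact oracle complexity of stochastic fixed-point iterations. arXiv:2610.00295.

Sielken, R. L. (1973). Stopping times for stochastic approximation procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 26, 67–75.

Wada, T., & Fujisaki, Y. (2015). A stopping rule for stochastic approximation. *Automatica*, 60, 1–6.

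Yin, G. (1990). A stopping rule for the Robbins–Monro method. *Journal of Optimization Theory and Applications*, 67, 151–173.
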